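# The Limits of Analyst Privacy and the Structure of Collusion

Claude

*Autonomous unpublished manuscript*

***Abstract*—A differentially private mechanism can answer many more than $n^2$ counting queries on $n$ records only by coordinating its answers, and coordinated answers tell one analyst something about the questions of others. Dwork, Naor and Vadhan (FOCS 2012) showed how to hide the other questions from any single analyst, and asked whether they can be hidden from every coalition.**

**We show that they cannot, and we identify the obstruction. Arrange the analysts in an $O(n)\times O(n)$ grid. No accurate differentially private mechanism is private against each row and each column, although either family alone can be handled. Our bound is tight up to logarithmic factors, and it gives the optimal error as a function of the coalition size.**

**We then prove a converse. If the possible coalitions are closed under taking subsets, or if each analyst belongs to boundedly many of them, then the amount of data needed for analyst privacy is polynomially related to the density of the densest grid that they contain. When there is no dense grid, exponentially many adaptive queries can be answered.**

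***Keywords*—differential privacy; analyst privacy; collusion; fingerprinting**

## I. Introduction

Differential privacy [2] protects the people whose records make up a database. Those who study the database need protection as well, since a question can disclose a business plan or the subject of an investigation. Dwork, Naor and Vadhan [1] discovered that the two needs interact. Mechanisms that answer exponentially many queries [3], [4] let each answer depend on the other queries, and this is unavoidable: a *stateless* mechanism can answer only $\tilde O(n^2)$ counting queries on $n$ records.

The same paper showed that the dependence can be hidden from any one analyst. Every analyst receives an ID, and the answers given to one ID are nearly independent of the queries asked under all the others. However, analysts compare notes, employers read the results of their employees, and one person may hold several accounts. Accordingly, the first open problem of [1] concerns collusion. Its "ultimate goal" is *many-to-many* privacy, in which the answers to any set of queries hide all the remaining queries.

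We study this problem for a general family $\mathcal C$ of possible coalitions, as is customary in secure computation [18]. The mechanism knows $\mathcal C$. For each $C\in\mathcal C$ separately, the joint view of $C$ must be nearly independent of the queries asked outside $C$. For which families can this be done?

### A. Our Results

In this overview the privacy parameters are constants, with negligible additive terms, and $\mathcal U$ is the data universe.

*Grids Are an Obstruction:* Say that $\mathcal C$ contains a *$d$-grid* if its coalitions cut some set of IDs into rows and into columns, both of average size at least $d$, so that a row and a column share at most one ID. We prove that small constant error then requires $n=\Omega(d)$ records, provided $|\mathcal U|\ge d^2$ (Theorem II.4). In particular, a many-to-many private mechanism can answer only $O(n^2)$ queries, which independent noise already achieves up to logarithmic factors.

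More precisely, suppose that $t$ analysts ask one query each and that any $c$ of them may collude. Up to logarithmic factors and an additive $n^{-1/2}$, the optimal error is
$$\min\Big\{1,\ \sqrt{c/n},\ \sqrt t/n,\ \sqrt{|\mathcal U|}/n\Big\}$$
(Corollary II.8). The advantage of state therefore disappears when coalitions reach size about $n$.

The impossibility is robust. A fixed list of $O(\log n)$ coalitions can already be impossible to handle (Corollary II.9). Many-to-many privacy also fails after polynomially many queries even if we permit a distinguishing advantage of $0.49$ (Theorem II.10).

*A Converse:* Let $\chi$ be the largest $d$ for which $\mathcal C$ contains a $d$-grid. We consider two kinds of families. In a *downward closed* family, every subset of a coalition is a coalition. In a family of *overlap $k$*, every ID lies in at most $k$ coalitions. The latter describes a system in which each query and its answer are shown to at most $k$ parties, a coalition being everything that one party sees.

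For downward closed families, and for families of overlap two, the number of records needed satisfies
$$\Omega(\chi)\ \le\ n\ \le\ \tilde O(\chi^2).$$
For any fixed overlap it is polynomial in $\chi$, up to logarithmic factors (Theorem III.3). The mechanism is online, allows each ID many adaptive queries, and depends only polylogarithmically on their total number. For arbitrary families we prove the lower bound but no converse.

*The Attack:* Each query has a secret random bias $p$ on the database and is masked elsewhere by a random pad. If all pads are independent, then the mechanism can learn $p$ only from the database, so its answers inherit the database's sampling error. If all pads are equal, then half of the universe looks just like the database, and differential privacy forbids the answers from inheriting that error. Now give each *row* its own pad. Every column sees the first situation and every row sees the second. The same answers cannot satisfy both.

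*Additional Related Work:* Hsu, Roth and Ullman [5] achieved one-to-many privacy, hiding one query or one analyst from everybody else. The closest lower bound is due to Cohen et al. [6]. They showed that online mechanisms need error $\Omega(n^{-1/4})$ to be private against single analysts, or to forget prefixes of the query sequence. This matches the rate in [1]. It is the best bound we know of that applies to many-to-many privacy, and it leaves room for exponentially many queries with vanishing error. We obtain constant error, even for batch mechanisms.

Our attack uses the biased queries of fingerprinting codes [10], [11], and Lemma II.6 is a variant of the fingerprinting lemma [12]. Encrypting such queries is an idea of Ullman [7], used with one-time pads in [8], [9]. The spectral estimate in Lemma II.7 plays the role of Parseval's identity in [1]. The new ingredient is to reuse the pads in a pattern that different coalitions perceive differently.

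Our mechanism extends the two nested layers of [1] to a tree derived from $\mathcal C$. Each layer is Private Multiplicative Weights [4], using the sparse vector technique [13]. Lemma III.5 is an instance of concurrent composition [14], [15], for which we include a direct proof.

## II. The Power of Collusion

This section proves the negative results. They hold in a setting that favors the mechanism: it is computationally unbounded, it knows the coalitions, it receives only one query per ID, and it sees all queries before answering any.

### A. Model for the Lower Bounds

A database is a tuple $x\in\mathcal U^n$, and adjacent databases differ in one record. A counting query is a function $q:\mathcal U\to\{\pm1\}$, with value $q(x)=\frac1n\sum_i q(x_i)$. Two random variables are *$(\varepsilon,\delta)$-indistinguishable* if the probability of any event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

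**Definition II.1.** A *batch mechanism* on a finite ID set $\mathcal I$ is a randomized map $M$ from a database $x$ and queries $Q=(q_j)_{j\in\mathcal I}$ to real answers $(y_j)_{j\in\mathcal I}$. It is *$(\varepsilon,\delta)$-differentially private* if $M(x,Q)$ and $M(x',Q)$ are $(\varepsilon,\delta)$-indistinguishable for all $Q$ and all adjacent $x,x'$. It has *error $\alpha$* if $\Pr[|y_j-q_j(x)|\le\alpha]\ge 2/3$ for all $x$, $Q$ and $j$.

**Definition II.2.** $M$ is *$(\eta,\gamma)$-private against* $C\subseteq\mathcal I$ if, for every $x$ and all $Q,Q'$ that agree on $C$, the answers $M(x,Q)_C$ and $M(x,Q')_C$ are $(\eta,\gamma)$-indistinguishable. It is private against a family $\mathcal C$ if it is private against each member. *Many-to-many privacy* is privacy against all subsets of $\mathcal I$.

**Definition II.3.** A *$d$-grid* in $\mathcal C$ is a nonempty set $J\subseteq\mathcal I$ with two partitions, into *rows* and into *columns*, such that:

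- every row and every column has the form $C\cap J$ for some $C\in\mathcal C$;
- a row and a column share at most one ID;
- there are at most $|J|/d$ rows and at most $|J|/d$ columns.

We assume that $\mathcal C$ has a nonempty member, and write $\chi(\mathcal C)\ge1$ for the largest real $d$ for which it contains a $d$-grid.

A row need not meet every column. Since $|J|\le(|J|/d)^2$, every $d$-grid has at least $d^2$ IDs.

### B. The Grid Theorem

**Theorem II.4.** *There is a universal constant $c_0>0$ with the following property. Let $\varepsilon\in(0,1]$, $\eta\ge0$, $\varepsilon n\ge1$, $\delta\le e^{-\eta}/n$ and $\gamma\le1/\sqrt n$. Suppose that $\mathcal C$ contains a $d$-grid with $t$ IDs. If $M$ is $(\varepsilon,\delta)$-differentially private, is $(\eta,\gamma)$-private against $\mathcal C$, and has error $\alpha$, then*
$$\alpha+\frac1{\sqrt{\varepsilon n}}\ \ge\ c_0\min\left\{1,\ \frac1{e^\eta-1}\sqrt{\frac d{\varepsilon n}},\ \frac{\sqrt{\min\{t,|\mathcal U|\}}}{e^\eta\,\varepsilon n}\right\}.$$

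For $\eta=0$ the middle term is infinite. Analyst privacy enters the proof through the following inequality.

**Lemma II.5.** *If $Y,Y'$ are $(\eta,\gamma)$-indistinguishable, $|f|\le B$, and $\theta=e^\eta-1$, then*
$$\mathrm E f(Y)\le \mathrm E f(Y')+\theta\,\mathrm E|f(Y')|+2\gamma B.$$

*Proof:* Let $f_+,f_-$ be the positive and negative parts of $f$. Integrating tail probabilities gives $\mathrm Ef_+(Y)\le e^\eta\,\mathrm Ef_+(Y')+\gamma B$ and $\mathrm Ef_-(Y)\ge e^{-\eta}\,\mathrm Ef_-(Y')-\gamma B$. Subtract, and use $e^{-\eta}\ge1-\theta$. ∎

We next describe the experiment. It involves a mechanism for databases of size $m$, a universe of size $N\ge2m$, and a set $J$ of $t$ IDs. IDs outside $J$ always ask the constant query $1$.

1. Choose a uniformly random tuple $X$ of $m$ distinct elements of $\mathcal U$.
2. Independently for each $j\in J$, choose a bias $p_j$ uniformly from $[-1,1]$, and then independent signs $b_j(w)$ of mean $p_j$ for all $w\in\mathcal U$.
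3. Independently of step 2, choose *pads* $s_j:\mathcal U\to\{\pm1\}$ that equal $+1$ on $X$. Their joint distribution will vary.
4. Run the mechanism on $X$ with the queries $q_j(w)=s_j(w)b_j(w)$, obtaining answers $y_j$.

A pad is *uniform* if its values outside $X$ are independent unbiased signs.

Fix $\rho$ with $3/\sqrt m\le\rho\le1/8$, and let $\mathrm{clip}_\rho$ denote truncation to $[-\rho,\rho]$. Define
$$u_j=q_j(X)-p_j,\qquad z_j=\mathrm{clip}_\rho(y_j-p_j),$$
$$D_j=(mu_j-2p_j)z_j-(1-p_j^2)\,\mathbf 1[|y_j-p_j|<\rho].$$
Here $u_j$ is the sampling error of the database, and $z_ju_j$ measures how much of it the answer inherits. The pairs $(p_j,u_j)$ are independent, are unaffected by the pads, and satisfy $\mathrm Eu_j^2=2/(3m)$. Consequently
$$|D_j|\le W_j:=\rho m|u_j|+\tfrac54,\qquad \mathrm EW_j^2\le4\rho^2m, \tag{1}$$
and the $W_j$ are independent.

**Lemma II.6** (independent pads)**.** *Suppose that, given $X$, the pads are independent and uniform. Then, conditioned on $X$, the queries and the answers, the variables $D_j$ are independent and have mean zero.*

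*Proof:* Given $X$, the pairs $(p_j,q_j)$ are independent. Moreover, the values of $q_j$ outside $X$ are independent of $p_j$ together with the values on $X$. The answers are computed from $X$ and the queries alone. Under the conditioning, therefore, the $p_j$ are independent, and $p_j$ has density proportional to $(1+p)^a(1-p)^{m-a}$, where $a$ is the number of records on which $q_j=1$.

The function
$$F(p)=(1+p)^{a+1}(1-p)^{m-a+1}\,\mathrm{clip}_\rho(y_j-p)$$
is Lipschitz on $[-1,1]$ and vanishes at both endpoints. Since
$$(a+1)(1-p)-(m-a+1)(1+p)=m(q_j(X)-p)-2p,$$
its derivative is almost everywhere $(1+p)^a(1-p)^{m-a}$ times the value of $D_j$ at $p_j=p$. The derivative integrates to zero. ∎

**Lemma II.7** (shared pads)**.** *Let the mechanism be $(1,\delta_1)$-differentially private. Let $A\supseteq X$ contain each element outside $X$ independently with probability $\pi$. Suppose that every pad equals $+1$ on $A$, and that given $A$ the pads are independent of $X$. Partition $J$ into at most $t/d$ nonempty sets $R_k$, and put $T_k=\sum_{j\in R_k}z_ju_j$. Then for every $\theta\ge0$,*
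$$\frac1t\sum_k\mathrm E\big[T_k+\theta|T_k|\big]\le O(\rho)\left((1+\theta)\Big(\frac1{\sqrt t}+\frac1{\sqrt{\pi N}}+\delta_1\Big)+\frac\theta{\sqrt{dm}}\right).$$

Here $A$ is drawn with the pads in step 3, and the implied constant is universal.

*Proof:* We smooth the absolute value so that differential privacy can be applied one record at a time. Put
$$\kappa=\frac2{\pi N},\qquad \lambda_k=\rho\sqrt{\frac{|R_k|(1+\kappa|R_k|)}m},\qquad \psi_k(T)=1+\theta\,\mathrm{clip}_1(T/\lambda_k).$$
The function $\psi_k$ is bounded in magnitude by $1+\theta$ and is $(\theta/\lambda_k)$-Lipschitz. Also
$$T+\theta|T|\le T\psi_k(T)+\theta\lambda_k,\qquad \sum_k\lambda_k\le\rho t\Big(\frac1{\sqrt{dm}}+\sqrt\kappa\Big), \tag{2}$$
where the second bound uses $\sum_k\sqrt{|R_k|}\le t/\sqrt d$.

Let $g(w)=(b_j(w)-p_j)_{j\in J}$. For an answer vector $y$ define
$$\Phi_k(y,w)=\sum_{j\in R_k}\mathrm{clip}_\rho(y_j-p_j)\,g_j(w),$$
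so that $T_k=\frac1m\sum_i\Phi_k(y,X_i)$. For $i\in[m]$ put $S_{ik}(y)=\frac1m\sum_{i'\ne i}\Phi_k(y,X_{i'})$ and
$$H_i(y,w)=\Big|\sum_k\Phi_k(y,w)\,\psi_k\big(S_{ik}(y)+\Phi_k(y,w)/m\big)\Big|.$$
Then $0\le H_i\le2(1+\theta)\rho t$, and
$$\sum_kT_k\psi_k(T_k)\le\frac1m\sum_iH_i(y,X_i). \tag{3}$$

Fix $i$. Condition on $A$, the pads, everything drawn in step 2, and all records except $X_i$. This fixes the queries and the function $H_i$. Given $A$, every tuple of distinct elements of $A$ is equally likely to be $X$. Hence $X_i$ is now uniform on $B=A\setminus\{X_{i'}:i'\ne i\}$.

Replace $X_i$ in the database by an independent uniform element of $B$, and let $y'$ be the resulting answers. Differential privacy gives
$$\mathrm EH_i(y,X_i)\le e\,\mathrm EH_i(y',X_i)+2\delta_1(1+\theta)\rho t. \tag{4}$$
Even given $y'$, the record $X_i$ is uniform on $B$.

Let $\Gamma=\frac1{|B|}\sum_{w\in B}g(w)g(w)^{\mathsf T}$, and let $\Gamma_k$ be its principal submatrix on $R_k$. The Lipschitz bound gives
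$$H_i(y',w)\le|\langle v,g(w)\rangle|+\sum_k\frac{\theta\,\Phi_k(y',w)^2}{m\lambda_k},$$
where $v_j=\psi_k(S_{ik}(y'))\,\mathrm{clip}_\rho(y'_j-p_j)$ for $j\in R_k$. The vector $v$ does not depend on $w$ and has norm at most $(1+\theta)\rho\sqrt t$. Thus the average of $H_i(y',w)$ over $w\in B$ is at most
$$(1+\theta)\rho\sqrt{t\|\Gamma\|}+\sum_k\frac{\theta\rho^2|R_k|\,\|\Gamma_k\|}{m\lambda_k}. \tag{5}$$

We now remove the conditioning. An $a\times b$ matrix with independent mean-zero entries in $[-2,2]$ has expected squared operator norm $O(a+b)$ [16, Theorem 4.4.5]. Given $X$, $A$ and the biases, this applies to the matrix $(g_j(w))_{j\in J,w\in B}$ and its submatrices. Also, $|B|-1$ is binomial with parameters $N-m$ and $\pi$, so $\mathrm E[1/|B|]\le1/(\pi(N-m+1))\le\kappa$. Therefore
$$\mathrm E\|\Gamma\|=O(1+\kappa t),\qquad \mathrm E\|\Gamma_k\|=O(1+\kappa|R_k|).$$
The expectation of (5) is thus $O\big((1+\theta)\rho(\sqrt t+t\sqrt\kappa)+\theta\sum_k\lambda_k\big)$. Combining this with (2), (3) and (4) proves the lemma. ∎

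*Proof of Theorem II.4:* We first reduce to $\varepsilon=1$. Let $\mu=\lfloor1/\varepsilon\rfloor$ and $m=\lfloor n/\mu\rfloor$, so that $\varepsilon n/2\le m\le2\varepsilon n$. Given $m$ records, repeat each $\mu$ times and fill the remaining places with a fixed element $w_0$. Run $M$, and replace each answer $y_j$ by
$$\frac{ny_j-(n-\mu m)q_j(w_0)}{\mu m}.$$
The new mechanism has error $2\alpha$ and the same analyst privacy. By group privacy it is $(1,\delta_1)$-differentially private, where $\delta_1=e\mu\delta\le e^{1-\eta}/m$.

Put $\rho=2\alpha+3/\sqrt m$, $\theta=e^\eta-1$ and $N=|\mathcal U|$. It suffices to prove
$$1\le O(\rho)\left(1+\theta\sqrt{\frac md}+\frac{e^\eta m}{\sqrt{\min\{t,N\}}}\right). \tag{6}$$
This is immediate if $\rho>1/8$ or $N<2m$, so assume otherwise. Run the experiment on the grid $J$ in three worlds:

- In world 1, all IDs use the same uniform pad.
- In world 2, each row has its own independent uniform pad.
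- In world 3, each ID has its own independent uniform pad.

Write $\mathrm E_1,\mathrm E_2,\mathrm E_3$ for the corresponding expectations. We derive three inequalities about world 2.

*Accuracy.* By the error guarantee and Chebyshev's inequality,
$$\Pr[|y_j-p_j|\ge\rho]\le\tfrac13+\Pr\big[|u_j|\ge3/\sqrt m\big]\le\tfrac13+\tfrac2{27}.$$
Since $\mathrm E[1-p_j^2]=2/3$ and $\mathrm E|2p_jz_j|\le\rho\le1/8$, we obtain
$$\mathrm E_2D_j\le m\,\mathrm E_2[z_ju_j]+\tfrac18-\tfrac7{27}\le m\,\mathrm E_2[z_ju_j]-\tfrac18. \tag{7}$$

*Columns.* Fix a column $K$. Its IDs lie in different rows, so their pads in world 2 are independent. We can therefore couple worlds 2 and 3 so that they share steps 1 and 2 and the pads of $K$. The two query lists then agree on the coalition that defines $K$.

Condition on the coupled choices in steps 1–3, apply Lemma II.5 to $f=-\sum_{j\in K}D_j$, and average. Lemma II.6 and (1) give $\mathrm E_3f=0$ and $\mathrm E_3|f|\le2\rho\sqrt{m|K|}$. Hence
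$$-\sum_{j\in K}\mathrm E_2D_j\le2\rho\sqrt m\,\big(\theta\sqrt{|K|}+2\gamma|K|\big).$$
There are at most $t/d$ columns, so summing and applying Cauchy–Schwarz yields
$$\frac1t\sum_j\mathrm E_2D_j\ge-2\rho\sqrt m\,\Big(\frac\theta{\sqrt d}+2\gamma\Big). \tag{8}$$

*Rows.* Fix a row $R_k$. Couple worlds 1 and 2 in the same way, taking this row's pad as the common pad of world 1. Since $|T_k|\le\rho\sum_{j\in R_k}|u_j|$, Lemma II.5 gives
$$\mathrm E_2T_k\le\mathrm E_1\big[T_k+\theta|T_k|\big]+2\gamma\rho|R_k|/\sqrt m.$$
World 1 satisfies the hypothesis of Lemma II.7 with $\pi=1/2$, where $A$ is the set on which the common pad is $+1$. Summing over the rows,
$$\frac1t\sum_j\mathrm E_2[z_ju_j]\le O(\rho)\left(e^\eta\Big(\frac1{\sqrt t}+\frac1{\sqrt N}+\delta_1\Big)+\frac\theta{\sqrt{dm}}+\frac\gamma{\sqrt m}\right). \tag{9}$$

Average (7) over $j$ and substitute (8) and (9). Since $\gamma\sqrt m\le1$ and $e^\eta m\delta_1\le e$, this gives (6). ∎

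### C. Consequences and Extensions

**Corollary II.8** (the price of coalition size)**.** *Let $\varepsilon,\eta\in(0,1]$, $\varepsilon n\ge1$ and $0<\delta,\gamma\le1/(3n)$. Consider $(\varepsilon,\delta)$-differentially private batch mechanisms on $t$ IDs that are $(\eta,\gamma)$-private against every set of at most $c$ IDs, where $1\le c\le t$. Put*
$$\alpha^*=\min\left\{1,\ \frac1\eta\sqrt{\frac c{\varepsilon n}},\ \frac{\sqrt t}{\varepsilon n},\ \frac{\sqrt{|\mathcal U|}}{\varepsilon n}\right\}.$$
*Every such mechanism has error at least $\Omega(\alpha^*)-1/\sqrt{\varepsilon n}$, and some such mechanism has error $\alpha^*\cdot\mathrm{polylog}(tn|\mathcal U|/(\gamma\delta))$.*

*Proof:* Let $d=\min\{c,\lfloor\sqrt t\rfloor\}$. Disjoint $d\times d$ arrays form a $d$-grid with at least $t/2$ IDs, and we apply Theorem II.4. This gives the lower bound directly if $d=c$. Otherwise $d\ge\sqrt t/2$, and the middle term in the theorem is $\Omega(\min\{1,\sqrt t/(\varepsilon n)\})$, which again suffices.

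The upper bounds use known mechanisms. The first, third and fourth terms are attained without state: answer zero, add Gaussian noise to each answer, or answer from a histogram with Laplace noise [17].

For the second term, run Private Multiplicative Weights (the root layer of Section III). Except with probability $\gamma/8$, all its answers are within $a=\tilde O(1/\sqrt{\varepsilon n})$ of the truth. In two successful runs, the answers to a given coalition's queries are then within Euclidean distance $2a\sqrt c$. Adding independent Gaussian noise of standard deviation $O(a\sqrt{c\log(1/\gamma)}/\eta)$ makes any two such vectors $(\eta,\gamma/2)$-indistinguishable [17, Theorem A.1]. The failures add at most $(1+e)\gamma/8<\gamma/2$. ∎

Taking $c=t$ settles the many-to-many question of [1]. That paper treats databases as sets, with adjacency by insertion or deletion. The difference is immaterial for this conclusion. At $\varepsilon=1$ our proof uses only databases with distinct records, and a replacement is one deletion followed by one insertion.

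**Corollary II.9** (few coalitions)**.** *There is a family of $O(\log n)$ coalitions on $\mathrm{poly}(n)$ IDs such that every $(1,\delta)$-differentially private mechanism that is $(1/2,\gamma)$-private against it has error $\Omega(1)$, provided that $n$ is large and $|\mathcal U|$, $1/\delta$ and $1/\gamma$ exceed a fixed polynomial in $n$.*

*Proof:* Privacy passes to intersections. Suppose that $Q,Q'$ agree on $C_1\cap\dots\cap C_\ell$. We can move from $Q$ to $Q'$ in $\ell$ steps, changing only queries outside $C_i$ at step $i$. Thus $(\eta,\gamma)$-privacy against each $C_i$ implies $(\ell\eta,\ell e^{\ell\eta}\gamma)$-privacy against their intersection.

Let the IDs be the pairs $(S,T)$ of $\ell$-element subsets of $[2\ell]$. Take the $4\ell$ coalitions $\{(S,T):i\in S\}$ and $\{(S,T):i\in T\}$. The IDs form a square array of side $d=\binom{2\ell}\ell$, in which every row and column is an intersection of $\ell$ coalitions. Choose $\ell=O(\log n)$ with $de^{-\ell}\ge n$. Apply Theorem II.4 to the rows and columns, with analyst privacy parameter $\ell/2$. The minimum there equals $1$. ∎

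One might hope to recover many-to-many privacy by tolerating a large additive term $\gamma$. The next theorem rules this out, using pads that are only pairwise independent.

**Theorem II.10.** *Fix $\eta\ge0$ and $\zeta\in(0,1/2)$. Let $t,|\mathcal U|=\omega(n^4)$ and $\delta=o(1/n)$. For large $n$, no $(1,\delta)$-differentially private batch mechanism on $t$ IDs has $(\eta,\frac12-\zeta)$ many-to-many privacy and, with probability at least $1-\zeta$, answers all its queries to within $1/10$.*

*Proof:* Put $\gamma=\frac12-\zeta$, $m=n$ and $\rho=1/8$. Choose $r=2^\ell-1$ with $r=\omega(n^2)$ and $r^2\le\min\{t,|\mathcal U|\}$. Take $r$ rows of $r$ IDs, indexing each row by the nonzero vectors $j\in\mathbb F_2^\ell$.

Choose keys $a_k(w)\in\mathbb F_2^\ell$ independently and uniformly for each row $k$ and each $w\notin X$, and set them to zero on $X$. Use the pads
$$s_{kj}(w)=(-1)^{\langle a_k(w),j\rangle}.$$
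Call this the real experiment, and let $\bar D_k$ be the average of $D_{kj}$ over row $k$. We bound $\Pr[\bar D_k\le-1/4]$ in two incompatible ways.

First replace all queries outside row $k$ by the constant query. Apply Lemma II.7 to this row as a single part, with $A=\{w:a_k(w)=0\}$, $\pi=1/(r+1)$ and $\theta=2$. It gives $\mathrm E|T_k|=o(r/n)$. By Markov's inequality and privacy against the row, in the real experiment
$$\Pr[n|T_k|/r>0.1]\le\gamma+o(1).$$
When all answers are accurate, $|u_{kj}|<1/40$ implies $|y_{kj}-p_{kj}|<\rho$. By Chebyshev's inequality, the row average of $(1-p_{kj}^2)\mathbf 1[|u_{kj}|<1/40]$ exceeds $0.6$ with probability $1-o(1)$. If all these estimates hold, then $\bar D_k\le0.1+2\rho-0.6=-1/4$. Hence, for every $k$,
$$\Pr[\bar D_k\le-1/4]\ge1-\gamma-\zeta-o(1)=\tfrac12-o(1). \tag{10}$$

Next, independently of everything else, choose a uniform pair of distinct IDs $j_k,j'_k$ in each row, and put
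$$Y=\frac1r\sum_kD_{kj_k}D_{kj'_k}.$$
The $2r$ selected pads are independent and uniform. If all other queries are replaced by the constant query, Lemma II.6 and (1) give $\mathrm EY^2=O(n^2/r)=o(1)$. Let $\nu=\zeta/100$. By privacy against the selected IDs, $\Pr[|Y|>\nu]\le\gamma+o(1)$ in the real experiment.

Conditioned on the entire real execution, $Y$ is an average of $r$ independent terms, with mean
$$\frac1r\sum_k\frac{r^2\bar D_k^2-\sum_jD_{kj}^2}{r(r-1)}\ \ge\ \frac1r\sum_k\bar D_k^2-\frac{\sum_{k,j}W_{kj}^2}{r^2(r-1)}.$$
By (1), the subtracted term has expectation $O(n/r)$, and the conditional variance of $Y$ has expectation $O(n^2/r)$. Both tend to zero. Thus $\frac1r\sum_k\bar D_k^2\le3\nu$ except with probability $\gamma+o(1)$. For a uniformly random row,
$$\Pr[\bar D_k\le-1/4]\le\gamma+48\nu+o(1)\le\tfrac12-\tfrac\zeta2+o(1),$$
contradicting (10). ∎

## III. Privacy Against Coalitions

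We now construct mechanisms for families without dense grids. We first give a mechanism for any family that fits a shallow tree, and then obtain such a tree from a bound on $\chi$.

### A. Model and Definitions

A *stateful mechanism* receives up to $t$ pairs, each consisting of a query and an ID, and answers each before the next arrives. IDs may repeat. It is $(\varepsilon,\delta)$-differentially private if the views of any adaptive adversary on adjacent databases are $(\varepsilon,\delta)$-indistinguishable. It is *$(\alpha,\beta)$-accurate* if, against every adaptive adversary, all answers are within $\alpha$ of the truth except with probability $\beta$.

For analyst privacy, an adversary asks the queries with IDs in $C$, and an honest strategy asks all the others. At each step the adversary decides which of them asks next. The adversary sees only the answers to its own queries, while the honest strategy may see all queries and answers. The mechanism is *$(\eta,\gamma)$-private against $C$* if, for every database and adversary, the adversary's views under any two honest strategies are $(\eta,\gamma)$-indistinguishable.

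Submitting one query per ID in a fixed order gives a batch mechanism with the same privacy guarantees. Section II therefore applies whenever $t\ge|\mathcal I|$ and $\beta\le1/3$.

**Definition III.1.** Let $G_1,\dots,G_k\ge1$. A *$(G_1,\dots,G_k)$-hierarchy* for $\mathcal C$ is a rooted tree of depth at most $k$, with each ID attached to a node, in which every $C\in\mathcal C$ has a set of non-root nodes, called its *gates*, such that:

- no gate is an ancestor of another;
- at most $G_j$ gates have depth $j$;
- $C$ is exactly the set of IDs attached in the subtrees of its gates.

### B. The Mechanism and the Characterization

Let $\alpha,\beta,\gamma,\delta,\varepsilon,\eta\in(0,1]$. Put
$$L=\ln\frac{50ktn|\mathcal U|}{\beta\gamma\delta},\qquad\Lambda=K_0\sqrt k\,L^2,$$
where $K_0$ is a sufficiently large universal constant.

**Theorem III.2.** *Suppose that $\mathcal C$ has a $(G_1,\dots,G_k)$-hierarchy and that*
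$$n\ \ge\ \frac\Lambda{\varepsilon\,\alpha^{2^{k+1}}}\prod_{j=1}^k\left(\frac{\Lambda^2G_j}{\eta^2}\right)^{2^{j-1}}.$$
*Then there is a stateful mechanism for $t$ queries that is $(\varepsilon,\delta)$-differentially private, $(\eta,\gamma)$-private against $\mathcal C$, and $(\alpha,\beta)$-accurate.*

Together with the grid theorem, this gives our characterization.

**Theorem III.3.** *Fix constants $\varepsilon,\eta\in(0,1]$ and $0<\alpha<c_0/2$, and let $\chi=\chi(\mathcal C)$. Consider mechanisms with the three guarantees of Theorem III.2.*

1. *For every $\mathcal C$, such a mechanism requires $\varepsilon n>\chi/3$, provided $t\ge|\mathcal I|$, $|\mathcal U|\ge\chi^2$, $\beta\le1/3$, $\gamma,\delta\le1/(3n)$, and $\varepsilon n$ exceeds a universal constant.*
2. *If $\mathcal C$ is downward closed or has overlap two, then $n\ge\chi^2L^{O(1)}$ suffices (taking $k=2$ in $L$).*
3. *If $\mathcal C$ has overlap $k$, then $n\ge(\chi L)^{O_k(1)}$ suffices.*

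The building block is a *layer* with accuracy parameter $a\le1$. A layer receives a query $q$ together with an estimate $o$ of $q(x)$, and has no other access to the database. It maintains a distribution $h$ on $\mathcal U$, initially uniform, and we write $q(h)$ for the mean of $q$ under $h$.

The layer runs for at most $R=\lfloor32\ln|\mathcal U|/a^2\rfloor+1$ *rounds*, each of which may span many queries. A round starts by drawing a threshold noise $\nu$. All noise variables are independent Laplace variables of scale $a/(16L)$. On input $(q,o)$:

1. For $\sigma=+1$ and then $\sigma=-1$, draw fresh noise $\nu'$ and test whether $\sigma(o-q(h))+\nu'>a/2+\nu$.
2. As soon as a test succeeds, multiply each $h(w)$ by $e^{\sigma aq(w)/4}$ and renormalize. End the round, and return to step 1 with the same input.
3. If both tests fail, or if no rounds remain, output $q(h)$.

**Lemma III.4.** *If every estimate is within $a/8$ of $q(x)$ and every noise variable has magnitude at most $a/16$, then every output is within $a$ of $q(x)$.*

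*Proof:* A successful test implies $\sigma(q(x)-q(h))\ge a/4$. By Hoeffding's lemma, the logarithm of the normalizing factor in step 2 is at most $\sigma aq(h)/4+a^2/32$. The relative entropy of the empirical distribution of $x$ with respect to $h$ therefore falls by at least $a^2/16-a^2/32=a^2/32$. It starts at no more than $\ln|\mathcal U|$ and is never negative, so the rounds are never exhausted. Two failed tests imply $|q(x)-q(h)|\le3a/4$. ∎

**Lemma III.5.** *Consider two experiments that make a bounded number of interleaved calls to a finite set of layers. In each, the next call is determined by the outcomes of the previous tests. Suppose that after identical outcomes the experiments call the same layer $v$ with the same query, and with estimates differing by at most $\Delta_v$. If $\varepsilon'\le1$ and*
$$V:=\sum_vR_v\Big(\frac{48L\Delta_v}{a_v}\Big)^2\le\frac{\varepsilon'^2}{4L},$$
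*then the two sequences of test outcomes are $(\varepsilon',e^{-L})$-indistinguishable.*

*Proof:* Different rounds use independent noise. The likelihood ratio of the first experiment to the second, on any prefix of outcomes, therefore factors as $Z=\prod_rZ_r$, with one factor for each of the $\sum_vR_v$ possible rounds.

The outcomes within a round of layer $v$ are a series of failures, possibly followed by one success. Shift the threshold noise by $\Delta_v$, and shift the noise of the successful test, if any, by $2\Delta_v$. This maps noise values producing these outcomes in either experiment to values producing them in the other. Thus $e^{-\varepsilon_r}\le Z_r\le e^{\varepsilon_r}$ at all times, where $\varepsilon_r=48L\Delta_v/a_v$.

Fix $\lambda>0$, and let $f_r$ be the affine function that agrees with $z^{1+\lambda}$ at $z=e^{\pm\varepsilon_r}$. By convexity $Z_r^{1+\lambda}\le f_r(Z_r)$. In the second experiment, each test changes only one $Z_r$, which is determined by the past, and preserves its conditional expectation. Hence $\prod_rf_r(Z_r)$ is a martingale, and
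$$\mathrm E_{\rm first}Z^\lambda=\mathrm E_{\rm second}Z^{1+\lambda}\le\prod_rf_r(1).$$
Now $f_r(1)=\mathrm Ee^{\lambda\xi}$, where $\xi\in\{\pm\varepsilon_r\}$ has mean $\varepsilon_r\tanh(\varepsilon_r/2)\le\varepsilon_r^2/2$. Hoeffding's lemma therefore bounds the product by $e^{\lambda(1+\lambda)V/2}$.

By Markov's inequality with $\lambda=\sqrt{2L/V}$, in the first experiment $\ln Z\le V/2+\sqrt{2VL}\le\varepsilon'$ except with probability $e^{-L}$. The other direction is symmetric. ∎

*Proof of Theorem III.2:* Place a layer at every node of the hierarchy. Layers at depth $j$ use the accuracy parameter $a_j$, where
$$a_k=\alpha,\qquad a_{j-1}=\frac{\eta\,a_j^2}{\Lambda\sqrt{G_j}}.$$
The hypothesis on $n$ says exactly that $n\ge\Lambda/(\varepsilon a_0^2)$. Also $a_{j-1}\le a_j/8$, and a layer at depth $j$ has $R\le33L/a_j^2\le n$.

A query $q$ travels from the root to the node of its ID. The root receives the estimate $q(x)$, and every later layer receives the output of its parent. The output of the last layer is the answer.

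*Accuracy:* A query visits at most $2k$ layers, and a visit draws at most $3n$ noise variables. Each variable exceeds the bound of Lemma III.4 with probability $e^{-L}$. So none does, except with probability
$$\beta_0=6ktn\,e^{-L}\le\beta\gamma\delta/8.$$
When none does, induction on the depth shows that all outputs at depth $j$ are within $a_j\le\alpha$ of the truth.

*Privacy of the analysts:* Fix a coalition $C$, an adversary and an honest strategy. In the *clipped* experiment, the estimate given to a gate of $C$ at depth $j$ is truncated to $[q(x)-a_{j-1},\,q(x)+a_{j-1}]$. By the accuracy analysis, this changes the execution with probability at most $\beta_0$.

In the *ideal* experiment, each gate receives $q(x)$ itself. Every query of $C$ passes through a gate, and no other query enters a gate's subtree. The distribution of the adversary's ideal view therefore does not depend on the honest strategy.

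To compare the clipped and ideal experiments, fix all coins except those of the gates. A gate's outputs are determined by its queries and test outcomes. Hence the gates' test outcomes determine all queries, all answers, and the behavior of all other layers, in the same way in both experiments. Lemma III.5 applies to the gates, with
$$V=O\Big(\sum_{j=1}^k\frac{G_jL^3a_{j-1}^2}{a_j^4}\Big)=O\Big(\frac{kL^3\eta^2}{\Lambda^2}\Big)\le\frac{(\eta/2)^2}{4L}.$$
The clipped and ideal views are thus $(\eta/2,e^{-L})$-indistinguishable. Passing through the common ideal view, the real views under two honest strategies are indistinguishable with parameter $\eta$ and additive term
$$(1+e^\eta)\beta_0+(1+e^{\eta/2})e^{-L}\le7\beta_0\le\gamma.$$

*Privacy of the data:* Fix all coins except those of the root. The adversary's view is then determined by the root's test outcomes. On adjacent databases the root's estimates differ by at most $2/n$. Lemma III.5 applies with $V=O(L^3/(n^2a_0^4))\le\varepsilon^2/(4L)$, and $e^{-L}\le\delta$. ∎

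It remains to construct the hierarchy.

**Lemma III.6.** *If $\mathcal C$ has overlap $k\ge2$, then it has a hierarchy with $G_j=(11k\chi)^{j-1}$ for $1\le j\le k$.*

*Proof:* Join two coalitions by an edge if they intersect. Let $D$ be the largest minimum degree of a subgraph of this graph. We first show that $D\le11k\chi$.

Assume $D\ge1$, and take a subgraph with $v$ vertices and at least $Dv/2$ edges. For each edge choose a *witness*, an ID belonging to both endpoints. Independently label each vertex of the subgraph "row" with probability $1/(2k)$ and "column" with probability $1/(2k)$, and otherwise leave it unlabeled.

Keep an edge if its endpoints receive the two different labels and no other coalition containing its witness is labeled. This happens with probability at least
$$2(2k)^{-2}(1-1/k)^{k-2}\ge\frac1{2ek^2}.$$
In expectation, at least $Dv/(4ek^2)$ edges are kept and $v/k$ vertices are labeled. So in some outcome with at least one labeled vertex, the number of kept edges is at least $D/(4ek)$ times the number of labeled vertices.

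Let $J$ be the set of witnesses of the kept edges. Each lies in exactly one row coalition and exactly one column coalition, and these determine its edge. Thus the witnesses are distinct, and the nonempty intersections of the labeled coalitions with $J$ form a $D/(4ek)$-grid. This proves $D\le4ek\chi\le11k\chi$.

By repeatedly removing a vertex of minimum degree, we can order the coalitions so that each meets at most $D$ earlier ones. Associate with each ID the increasing sequence of coalitions that contain it. Let the tree consist of all prefixes of these sequences, and attach each ID to its full sequence. The depth is at most $k$.

Take as the gates of $C$ the prefixes that end in $C$. None is an ancestor of another, and an ID lies in the subtree of one of them exactly when it belongs to $C$. In a gate of depth $j$, each of the first $j-1$ entries precedes $C$ and intersects it. There are therefore at most $\max\{1,D\}^{j-1}\le G_j$ such gates. ∎

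*Proof of Theorem III.3:* For part 1, if $\varepsilon n$ is large enough, then the left side of Theorem II.4 is less than $c_0$. So the minimum there is less than $1$. A $\chi$-grid has at least $\chi^2$ IDs, and hence either $\varepsilon n>\chi/(e-1)^2$ or $\varepsilon n>\chi/e$. Both imply $\varepsilon n>\chi/3$.

Suppose $\mathcal C$ is downward closed, and let $c$ be the size of its largest coalition. Arranging IDs of that coalition in a square shows that $\chi\ge\lfloor\sqrt c\rfloor$, so $c\le4\chi^2$. The tree of depth one with a leaf for each ID is a hierarchy with $G_1=c$, and Theorem III.2 gives the claim. For this tree the construction is essentially that of [1], with rescaled parameters.

For bounded overlap, combine Lemma III.6 with Theorem III.2. When $k=2$ we have $G_1=1$ and $G_2=22\chi$, so the required size is $O(\Lambda^7\chi^2/(\varepsilon\eta^6\alpha^8))$. ∎

Theorem III.3 has a simple reading for joint projects. Let the vertices of a graph be researchers, and let each edge be an ID whose queries and answers are seen by its two endpoints. We wish to hide from each researcher the queries of all projects in which they take no part. The parameter $D$ above is then the degeneracy of the graph, and the amount of data needed is between $\Omega(D)$ and $\tilde O(D^2)$, however large the degrees are. For a $D$-regular graph it is $\tilde\Theta(D)$, since the tree of depth one has $G_1=D$.

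## IV. Open Problems

*The Exact Exponent:* The lower bound $\Omega(\chi)$ is tight, up to logarithmic factors, for regular graphs and for the family of all sets of at most $c$ IDs. Is $\tilde O(\chi)$ always sufficient at overlap two, or can graphs with very unequal degrees require $\chi^2$?

*Arbitrary Families:* Corollary II.9 shows that a grid may appear only after coalitions are intersected, so $\chi$ alone cannot describe all families. The mechanisms of [5] show that some families of very large overlap can nevertheless be handled. Is there a single parameter that accounts for both?

*Weak Privacy:* Theorem II.10 uses slightly more than $n^4$ queries. Do $O(n^2)$ queries suffice to violate many-to-many privacy when $\gamma$ is a small constant?
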